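# Which Policy Classes Resist Planner Overfitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that optimizes against a learned model may return a policy that is good only in that model. The usual remedy is to plan over fewer policies, and the usual analysis charges for the logarithm of their number. This paper determines what should be charged instead. Call a set of policies a *box* if it permits a separate choice of action in each state. For every class of deterministic policies, we show that the number of samples per state–action pair needed to find a nearly best member is the logarithm of the number of boxes needed to approximate the class. The equivalence holds up to logarithms and polynomial factors in the horizon and the accuracy. Its main content is a structure theorem: if any planner avoids overfitting on a class, then the class is close to a small union of boxes. We also show that shrinking a class can make overfitting far worse, and that a constant-factor increase in the horizon can raise the sample requirement from logarithmic to linear in the number of states.

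## 1. Introduction

In model-based reinforcement learning (RL), an agent fits a model to sampled transitions and hands the model to a planner. Under certainty equivalence, the planner returns whichever policy the model ranks first. That policy may owe its rank to sampling error.

Jiang et al. (2015) bounded the resulting loss by counting the policies that a planner might return. Arumugam et al. (2018) called the effect *planner overfitting* and extended the argument to an arbitrary restricted class $\Pi$. Their bound has one term for the value given up by restricting to $\Pi$, and an overfitting term that grows with $\log|\Pi|$.

The count cannot be the right measure of overfitting. No class is larger than the class of all policies, yet for that class the number of samples needed per state–action pair is only logarithmic in the number of states (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). So two different reasons are known for a class to be safe. It may be small, so that a union bound applies. Or it may be rectangular, so that dynamic programming applies.

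We prove that combinations of these two reasons are essentially the only ones. We define the *box number* of a class as the least number of rectangular classes whose union contains it and stays close to it. A small box number yields a planner that does not overfit. Conversely, from the existence of any such planner we construct a small family of boxes. The horizon determines how close to the class the boxes must stay.

Section 2 fixes the setting. Section 3 states the characterization and gives the planner, and Section 4 proves the converse. Section 5 applies the results to the regularizers studied by Arumugam et al. Section 6 discusses earlier work, and Section 7 describes what remains open.

## 2. Definitions

A Markov decision process (MDP) $M=\langle S,A,R,T,\gamma\rangle$ has finite state and action sets with $|A|\ge2$, rewards $R(s,a)\in[0,1]$, transition distributions $T(s,a)$, and a start distribution $w$. We assume $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. A policy is a map $\pi:S\to A$, which we identify with the set of pairs $(s,\pi(s))$. Its normalized value is
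$$V^\pi_M=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,\pi(s_t))\in[0,1].$$
Logarithms are natural, and $c$ denotes a universal constant that may change between occurrences.

Fix $S$, $A$, $\gamma$ and a nonempty class $\Pi$ of policies. A *planner for $\Pi$* knows $R$ and $w$, receives $n$ independent samples from each $T(s,a)$, and returns a possibly random policy $\hat\rho\in\Pi$. Its *overfitting loss* in $M$ is
$$\max_{\rho\in\Pi}V^\rho_M-\mathbb E\,V^{\hat\rho}_M.$$
Let $n(\Pi,\epsilon)$ be the least $n$ for which some planner has loss at most $\epsilon$ in every MDP with these $S$, $A$ and $\gamma$.

A *box* is a set $C\subseteq S\times A$ whose sections $C(s)=\{a:(s,a)\in C\}$ are all nonempty. Its policies are those with $\pi\subseteq C$.

A policy $y$, not necessarily in $\Pi$, is *$\alpha$-roundable* if there is a distribution $\nu$ on $\Pi$ such that
$$\Pr_{\pi\sim\nu}[\pi(s)\ne y(s)]\le\alpha\quad\text{for every state }s.$$
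A box is $\alpha$-roundable if all its policies are.

The *box number* $N(\Pi,\alpha)$ is the least number of $\alpha$-roundable boxes such that each member of $\Pi$ lies in one of them. It is nonincreasing in $\alpha$, is at most $|\Pi|$, and equals $1$ when $\Pi$ is the set of policies of a box. Its definition involves no rewards, transitions or samples.

## 3. Rectangular Planning

### 3.1 General Bounds

The box number controls the sample requirement from both sides.

**Theorem 1.** *Let $\Pi$ be any class and let $0<\epsilon\le1/2$. Put $L=\log(|S||A|H/\epsilon)$ and $N=N(\Pi,\epsilon/(4H))$. Then*
$$n(\Pi,\epsilon)\ \le\ cL\,\frac{H}{\epsilon^2}\,(\log N+L)
\qquad\text{and}\qquad
n\Big(\Pi,\frac{\epsilon}{cL}\Big)\ \ge\ \frac1{cL^4}\,\frac{\epsilon^2}{H}\,\log N-2H.$$

The factor $H/\epsilon^2$ is the familiar rate for unrestricted planning. Up to powers of this factor and logarithms, the cost of a class is $\log N$, which can be zero or of order $|S|$. The lower bound applies to each class individually and to all planners.

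The two inequalities follow from Theorems 2 and 3, respectively.

### 3.2 Bound for Unions of Boxes

We use the following result, restated for normalized values.

**Lemma 1** (Li et al., 2020, Theorem 1). *There is a planner that, for any $\epsilon,\delta\in(0,1)$, uses $cH\epsilon^{-2}\log(|S||A|H/(\epsilon\delta))$ samples per pair and, with probability at least $1-\delta$, returns a deterministic policy within $\epsilon$ of the unrestricted optimum.*

**Theorem 2.** *With the notation of Theorem 1,*
$$n(\Pi,\epsilon)\le cH\epsilon^{-2}\log(2/\epsilon)\,(\log N+L).$$

*Proof.* Let $C_1,\dots,C_N$ be $\alpha$-roundable boxes covering $\Pi$, where $\alpha=\epsilon/(4H)$. The planner has three steps.

*Plan in each box.* Form $M_j$ from $M$ by giving each pair outside $C_j$ reward zero and sending it to a new absorbing state with reward zero. One set of samples from $M$ supplies samples for every $M_j$. Apply Lemma 1 to each $M_j$ with accuracy $\epsilon/8$ and failure probability $\epsilon/(8N)$.

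In the returned policy, replace any action outside $C_j$ by one inside it. This cannot lower the value, and it gives a policy $y_j\subseteq C_j$. With probability at least $1-\epsilon/8$,
$$\max_jV_M^{y_j}\ge\max_{\rho\in\Pi}V^\rho_M-\epsilon/8.$$

*Select.* Let $\ell=\lceil H\log(16/\epsilon)\rceil$. Take $\lceil128\epsilon^{-2}\log(16N/\epsilon)\rceil$ fresh batches, each with $\ell$ samples per pair. A batch simulates $\ell$ steps of any policy: at step $t$, use the $t$th sample of the current pair.

Truncation lowers values by at most $\epsilon/16$. By Hoeffding's inequality, with probability at least $1-\epsilon/8$ all $N$ truncated values are estimated to within $\epsilon/16$. In that event the policy $y$ with the best estimate is within $\epsilon/4$ of the best $y_j$.

*Round.* Return a policy $\pi\in\Pi$ drawn from the rounding distribution of $y$. The trajectories of $y$ and $\pi$ can be coupled until they reach a state where the policies disagree. Hence
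$$V^y_M-V^\pi_M\le\sum_{t\ge0}\gamma^t\sum_s\Pr\nolimits^{y}[s_t=s]\,\mathbf 1[\pi(s)\ne y(s)].$$
The expectation of the right side over $\pi$ is at most $H\alpha=\epsilon/4$.

The two failure events cost at most $\epsilon/4$ together, so the total loss is less than $\epsilon$. Adding the sample counts of the first two steps gives the bound. ∎

## 4. Forced Rectangularity

We now show that a planner can succeed only when such boxes exist.

**Theorem 3.** *Let $J\ge1$ be an integer and let $0<\epsilon\le1/(40J)$. Put $n=n(\Pi,\epsilon)$ and $m=(n+2H)/\epsilon$. Then*
$$\log N\Big(\Pi,\frac{700J\epsilon}{H}\Big)\le c\,\frac{Hm}{\epsilon}\,\min\{m,|S|\}^{2/J}\,\log^2(|S||A|).$$

To obtain the lower bound in Theorem 1, apply Theorem 3 with $J=\lceil L\rceil$ and accuracy $\epsilon/(2800J)$. The box number is then taken at $\epsilon/(4H)$, and $|S|^{2/J}\le e^2$. The choice $J=1$, together with Theorem 2, gives an exact dichotomy.

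**Corollary 1.** *Fix $\gamma$, and consider a sequence of classes on growing state and action sets. Then $n(\Pi,\epsilon)$ is polylogarithmic in $|S||A|$ for every fixed $\epsilon>0$ if and only if $\log N(\Pi,\alpha)$ is polylogarithmic in $|S||A|$ for every fixed $\alpha>0$.*

The rest of this section proves Theorem 3. If $m\ge|S|$, the bound $\log N\le|S|\log|A|$ suffices, so assume $m<|S|$. Put
$$h=\frac{\gamma^2}{1-\gamma^2},\qquad\eta=\frac\epsilon h,\qquad\alpha=112J\eta.$$
Then $H/6\le h\le H/2$, $\eta m\ge4$ and $\alpha\le700J\epsilon/H$. We may assume $\alpha<1$, since otherwise one box suffices.

Fix a state $o$, and split $\Pi$ according to the action taken there. It is enough to cover each part by boxes that are roundable to that part, at an additive cost of $\log|A|$. Let $\Pi_0$ be a nonempty part, with action $a_0$ at $o$. From now on, we regard its policies as subsets of $X=(S\setminus\{o\})\times A$.

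For a nonnegative measure $\zeta$ on $X$, write $|\zeta|$ for its total mass and $\zeta(s)$ for its mass at state $s$. Define
$$f(\zeta)=\min_{\pi\in\Pi_0}\zeta(X\setminus\pi).$$
The function $f$ is nondecreasing, concave, positively homogeneous and superadditive. Deleting or moving mass $t$ changes it by at most $t$. Let $\mathrm{Poi}(\zeta)$ be the random measure whose coordinates are independent Poisson variables with means $\zeta(x)$.

A measure is *pure* if it charges at most one action in each state. A *witness* is a pure probability measure $p$ with $f(p)\ge\alpha$. For any policy $y$, the minimax theorem gives
$$\min_\nu\max_s\Pr_{\pi\sim\nu}[\pi(s)\neq y(s)]=\max_p f(p),$$
where $\nu$ ranges over distributions on $\Pi_0$ and $p$ over probability measures supported on $y$. Thus **a box that supports no witness is $\alpha$-roundable.**

The proof has four steps. First, a good planner forces a small sample from any witness to remain far from the class. Second, the same holds for mixtures of witnesses. Third, a few pairs from a policy then suffice to rule out part of a mixture. Finally, we choose the mixtures so that few repetitions rule out every witness.

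### 4.1 Bound for Pure Measures

This is the only step that uses the planner.

**Lemma 2.** *For every pure measure $\zeta$,*
$$\mathbb Ef(\mathrm{Poi}(\zeta))\ge(1-5\epsilon)f(\zeta)-6\eta(|\zeta|+m).$$

*Proof.* Let $y$ be a policy that supports $\zeta$. Call the two states of least mass in $S\setminus\{o\}$ *idle* and *dead*. Let $U$ consist of the other states of $S\setminus\{o\}$, and let $\zeta_0$ be the restriction of $\zeta$ to $U\times A$. Since $|S|>m\ge4/\eta$,
$$f(\zeta_0)\ge f(\zeta)-\eta|\zeta|.\tag{1}$$

Put $\Lambda=|\zeta|+m$. Let $\mu$ give probability $\zeta(s)/\Lambda$ to each $s\in U$, and the remaining probability to the idle state. For any distribution $\mu'$ on these states, let
$$e(\mu',\pi)=\mu'\{s\in U:\pi(s)\ne y(s)\},\qquad e^*(\mu')=\min_{\pi\in\Pi_0}e(\mu',\pi).$$
Put $\phi=e^*(\mu)=f(\zeta_0)/\Lambda$ and $\kappa=1/(\phi+1/h)$. Then $\kappa\le h$ and $\kappa\phi\le1$.

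Define an MDP $M(\mu')$ that starts at $o$:

- At $o$, action $a_0$ draws the next state from $\mu'$. Other actions lead to the dead state.
- The idle state leads to $o$.
- At $s\in U$, action $y(s)$ leads to $o$. Other actions lead to the dead state with probability $\kappa/h$, and to $o$ otherwise.
- The dead state is absorbing and pays $0$. All other states pay $1$.

For $\pi\in\Pi_0$, write $z=1-V^\pi_{M(\mu')}$ and $\theta=\kappa e(\mu',\pi)/h$. Then $z=\gamma^2(\theta+(1-\theta)z)$, so
$$1-V^\pi_{M(\mu')}=\psi\big(\kappa e(\mu',\pi)\big),\qquad\text{where }\psi(t)=\frac t{1+t}.$$
This is at most $\psi(h)=\gamma^2$. A policy in $\Pi\setminus\Pi_0$ has $1-V=\gamma$, so we may assume that the planner always returns a member of $\Pi_0$.

Fix an integer $k>n$. Draw $x_1,\dots,x_k$ independently from $\mu$, let $\hat\mu$ be their empirical distribution, and run the planner in $M(\hat\mu)$. Its data depend on the $x_i$ only through the values at $n$ uniformly drawn indices.

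Condition on those indices, on the data and on the output $\hat\rho$. At least $k-n$ of the $x_i$ are unseen, and they remain independent with law $\mu$. Each is counted by $e(\cdot,\hat\rho)$ with probability at least $\phi$. Therefore $k\,e(\hat\mu,\hat\rho)$ stochastically dominates $B\sim\mathrm{Bin}(k-n,\phi)$. The planner's guarantee and Jensen's inequality give
$$\mathbb E\psi(\kappa B/k)\le\mathbb E\psi(\kappa e^*(\hat\mu))+\epsilon\le\psi\big(\kappa\,\mathbb Ee^*(\hat\mu)\big)+\epsilon.$$

The variable $\kappa B/k$ has mean $u=\kappa\phi(1-n/k)\le1$ and variance at most $\kappa^2\phi/k\le h/k$. Since $\psi''\ge-2$, the left side is at least $\psi(u)-h/k$. Since $\psi'\ge1/4$ on $[0,1]$, it follows that
$$\kappa\,\mathbb Ee^*(\hat\mu)\ge u-4\epsilon-4h/k.$$
Multiplying by $k/\kappa$ and using $\phi\le1/\kappa$, we obtain
$$\mathbb E[k\,e^*(\hat\mu)]\ge k\phi-(4\epsilon k+n+4h)/\kappa.\tag{2}$$
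This also holds for $0\le k\le n$, where the right side is negative.

Now let $k$ be Poisson with mean $\Lambda$. The pairs $(x_i,y(x_i))$ with $x_i\in U$ form $\mathrm{Poi}(\zeta_0)$, and $k\,e^*(\hat\mu)$ is the value of $f$ at this measure. Since $n+4h\le\epsilon\Lambda$, averaging (2) gives
$$\mathbb Ef(\mathrm{Poi}(\zeta_0))\ge\Lambda\phi-5\epsilon\Lambda(\phi+1/h)=(1-5\epsilon)f(\zeta_0)-5\eta\Lambda.$$
The lemma follows from (1) and the monotonicity of $f$. ∎

Only one transition distribution is hidden in this proof. Hence Theorem 3 holds even for planners that are told all the others exactly.

### 4.2 Bound for Mixtures of Witnesses

Different witnesses can prescribe different actions in the same state, so Lemma 2 does not apply to their mixtures. We get around this by repeatedly merging samples, deleting the few conflicts, and thinning. Put
$$r=\lceil m^{2/J}\rceil,\qquad K=rm/\eta.$$

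**Lemma 3.** *Let $q$ be a convex combination of witnesses. Suppose that $q$ charges only one action in each state with $q(s)\ge1/K$. Then $\mathbb Ef(\mathrm{Poi}(mq))\ge\alpha m/2$.*

*Proof.* Let $p_1,p_2,\dots$ be independent, identically distributed random witnesses with mean $q$. Given them, let $\xi_{k,\lambda}$ be the sum of independent measures $\mathrm{Poi}(\lambda p_i/k)$ for $i=1,\dots,k$. Put $\phi_j=\mathbb Ef(\xi_{r^j,m})/m$. By Lemma 2,
$$\phi_0\ge(1-5\epsilon)\alpha-12\eta.$$

*Merging.* Let $\xi=\xi_{r^{j+1},rm}$. This is a sum of $r$ independent copies of $\xi_{r^j,m}$, so superadditivity gives $\mathbb Ef(\xi)\ge rm\phi_j$.

*Deleting conflicts.* Obtain a pure measure $\xi'$ by deleting all points at states where $\xi$ charges at least two actions. A deleted point lies at a state with $q(s)<1/K$. Since each $p_i$ is pure, it shares that state with a point generated from a different index $i$. By independence, the expected number of such ordered pairs of points is at most
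$$(rm)^2\sum_{s:\,q(s)<1/K}q(s)^2\le\frac{(rm)^2}K=\eta rm.$$
Hence $\mathbb Ef(\xi')\ge rm(\phi_j-\eta)$.

*Thinning.* Keep each point of $\xi$ independently with probability $1/r$. The result has the law of $\xi_{r^{j+1},m}$, and it contains the corresponding thinning of $\xi'$.

Any concave function $g$ satisfies $g(z)\le g(0)+z(g(1)-g(0))$ for integers $z\ge0$. So replacing a Bernoulli multiplicity by a Poisson multiplicity with the same mean cannot increase the expectation of $f$. Make this replacement for each point of $\xi'$ in turn, and apply Lemma 2 conditionally on $\xi'$. Since $\mathbb E|\xi'|\le rm$,
$$m\phi_{j+1}\ge\mathbb Ef(\mathrm{Poi}(\xi'/r))\ge(1-5\epsilon)m(\phi_j-\eta)-12\eta m.$$
Thus $\phi_{j+1}\ge(1-5\epsilon)\phi_j-13\eta$. Using $\epsilon\le1/(40J)$, we get
$$\phi_J\ge(1-5\epsilon)^{J+1}\alpha-13(J+1)\eta\ge\tfrac34\alpha-26J\eta.$$

*Comparison with $q$.* The measure $\xi_{r^J,m}$ has a Poisson number of points with mean $m$. Each point chooses an index $i$ uniformly from $r^J\ge m^2$ possibilities and is then drawn from $p_i$. Replace every point whose index was used by an earlier point with a fresh draw from $q$. The result has law $\mathrm{Poi}(mq)$.

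The expected number of replacements is at most $m^2/(2r^J)\le1/2\le\eta m$. Therefore
$$\mathbb Ef(\mathrm{Poi}(mq))\ge m\big(\tfrac34\alpha-27J\eta\big)\ge\alpha m/2.\qquad∎$$

### 4.3 Pruning with Fingerprints

This step adapts the hard-core container algorithm of Campos and Samotij (2024, Theorem B). The second inequality in (3) below is a Poisson form of their Proposition 2.2.

Let $q$ be a probability measure on $X$, and let $\xi=\mathrm{Poi}(mq)$. Call a subset of $X$ *consistent* if it lies in some member of $\Pi_0$. Let $Z(F)$ be the probability that $F\cup\operatorname{supp}\xi$ is consistent. For consistent $F$ we have $Z(F)\ge\Pr[\xi=0]=e^{-m}$, and we define
$$b_F(x)=1-\frac{Z(F\cup\{x\})}{Z(F)},\qquad \bar b_F=\sum_xq(x)b_F(x),\qquad B_F=\{x:b_F(x)\ge\bar b_F/2\}.$$

Fix an order on $X$. For $\pi\in\Pi_0$, the procedure $\mathrm{Prune}(q,\pi)$ starts with $F=\emptyset$. While $\pi\cap B_F$ is nonempty, it adds the first element of that intersection to $F$. On stopping, it has a *fingerprint* $F\subseteq\pi$ and a set $B_F$ disjoint from $\pi$.

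**Lemma 4.** *Suppose $\mathbb Ef(\xi)\ge\beta m$, where $0<\beta\le1$. Then $\mathrm{Prune}(q,\pi)$ stops with $|F|\le5m\log(2/\beta)$ and $q(B_F)\ge\beta/2$.*

*Proof.* We first show that every consistent $F$ satisfies
$$\bar b_F\ge\beta\qquad\text{and}\qquad m\bar b_F\ge-\log Z(F).\tag{3}$$
Let $I(\xi)$ be the indicator that $F\cup\operatorname{supp}\xi$ is consistent. It is a decreasing function of $\xi$.

The function $g(\xi)=|\xi|-f(\xi)=\max_{\rho\in\Pi_0}\xi(\rho)$ is increasing, and it equals $|\xi|$ when $I=1$. Harris's inequality says that an increasing and a decreasing function of independent variables have nonpositive covariance. Hence
$$\mathbb E[|\xi|I]=\mathbb E[gI]\le(1-\beta)mZ(F).$$
The Poisson identity $\mathbb E[\xi(x)I(\xi)]=mq(x)\,\mathbb EI(\xi+\delta_x)$ shows that the left side equals $m(1-\bar b_F)Z(F)$. This proves the first inequality.

For the second, write $\mathrm{Ent}(I)=\mathbb E[I\log I]-\mathbb EI\log\mathbb EI$. Subadditivity of entropy states that $\mathrm{Ent}(I)\le\sum_x\mathbb E\,\mathrm{Ent}_x(I)$, where $\mathrm{Ent}_x$ is taken over $\xi(x)$ with the other coordinates fixed. (See Boucheron et al., 2013, for this and for Harris's inequality.)

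With the other coordinates fixed, $I$ is either constant or equal to $\mathbf 1[\xi(x)=0]$. In the latter case $\mathrm{Ent}_x(I)=mq(x)e^{-mq(x)}$. In both cases, $\mathrm{Ent}_x(I)$ is $mq(x)$ times the conditional expectation of $I(\xi)-I(\xi+\delta_x)$. Thus
$$-Z(F)\log Z(F)\le\sum_xmq(x)\big(Z(F)-Z(F\cup\{x\})\big)=m\bar b_FZ(F),$$
which completes the proof of (3).

Consider the potential $\Phi=\beta m-\log Z(F)$, which always lies in $[\beta m,2m]$. Adding $x\in B_F$ to $F$ increases it by
$$-\log(1-b_F(x))\ge\bar b_F/2\ge\Phi/(4m).$$
So the number of additions is at most $\log(2/\beta)/\log(1+1/(4m))\le5m\log(2/\beta)$. Finally, $b_F\le1$ gives $\bar b_F\le q(B_F)+\bar b_F/2$, and so $q(B_F)\ge\beta/2$. ∎

### 4.4 Building the Boxes

*Proof of Theorem 3.* For a box $C\subseteq X$, let $W(C)$ be the convex hull of the witnesses supported on $C$. This set is compact. If it is nonempty, it has a unique member of maximum Shannon entropy.

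Given $\pi\in\Pi_0$, start with $C=X$ and an empty record $G$. While $W(C)$ is nonempty, let $q$ be its maximum-entropy member and perform one of the following rounds. All ties are broken by fixed orders.

1. If some state has $q(s)\ge1/K$ and $|C(s)|\ge2$, take the first such state. Let $a$ maximize $q(s,a)$. If $\pi(s)\ne a$, add $(s,\pi(s))$ to $G$. In either case, replace $C(s)$ by $\{\pi(s)\}$.
2. Otherwise, run $\mathrm{Prune}(q,\pi)$, add its fingerprint $F$ to $G$, and delete $B_F$ from $C$.

In a round of the second kind, Lemma 3 applies to $q$, so Lemma 4 holds with $\beta=\alpha/2$. Every round strictly shrinks $C$ and preserves $G\subseteq\pi\subseteq C$. The process therefore ends with an $\alpha$-roundable box that contains $\pi$.

*The record is small.* Let $q_t$ be the measure used in round $t$, and let $d_t$ be the $q_t$-mass deleted in that round.

If a round of the first kind records a pair, then $q_t(s,\pi(s))\le q_t(s)/2$, so $d_t\ge1/(2K)$. A round of the second kind has $d_t\ge\alpha/4$. Since $4/\alpha\le m$ and $(\log m)/J\le r$, the number of pairs it records is at most
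$$5m\log(4/\alpha)\le\frac{20m\log m}{112J\eta}\,d_t\le Kd_t.$$
Hence $|G|\le2K\sum_td_t$.

If round $t$ is not the last, then $q_{t+1}$ belongs to the convex set on which $q_t$ maximizes entropy, and it vanishes on the deleted pairs. Write $\operatorname{ent}$ for Shannon entropy. The Pythagorean inequality for entropy maximizers (Csiszár, 1975), followed by Jensen's inequality, gives
$$\operatorname{ent}(q_t)-\operatorname{ent}(q_{t+1})\ge\mathrm{KL}(q_{t+1}\|q_t)\ge-\log(1-d_t)\ge d_t.$$
The last round has $d_t\le1$. Summing over rounds,
$$|G|\le2K(1+\log|X|).\tag{4}$$

*The record determines the box.* Suppose that $\pi$ and $\pi'$ end with the same record $G$, so that $G\subseteq\pi\cap\pi'$. We show by induction that their runs coincide.

In a round of the first kind, either both policies choose $a$, or one of them records its pair. That pair then belongs to both policies. In either case $\pi(s)=\pi'(s)$.

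Within $\mathrm{Prune}$, suppose both runs have reached the same $F$. If either policy meets $B_F$, its first element there is recorded and so belongs to the other policy. Hence both runs stop, or both add the same element.

*Counting.* By (4), the logarithm of the number of possible records is at most $2K(1+\log|X|)\log(1+|X|)$. We have $K\le m^{1+2/J}H/\epsilon$. Extend each box by the pair $(o,a_0)$, and take the union over the at most $|A|$ parts of $\Pi$. This gives the stated bound. ∎

## 5. Regularization Revisited

### 5.1 Decreased Discounting

The analysis of Jiang et al. counts the set $\Pi_{R,\check\gamma}$ of policies that are optimal for some transition function, given rewards $R$ and a planning discount $\check\gamma\in(0,1)$. Here we allow ties. Arumugam et al. noted that the growth of this set in $\check\gamma$ was unknown, and that it might be abrupt. The set has an exact description.

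**Proposition 1.** *Let $R^*(s)=\max_aR(s,a)$, $l=\min_sR^*(s)$ and $u_\pi=\max_sR(s,\pi(s))$. Then $\pi\in\Pi_{R,\check\gamma}$ if and only if*
$$R^*(s)-R(s,\pi(s))\le\frac{\check\gamma}{1-\check\gamma}(u_\pi-l)\quad\text{for all }s.\tag{5}$$
*Consequently, $N(\Pi_{R,\check\gamma},0)\le|S||A|$.*

*Proof.* We use unnormalized values. Put $v^+=u_\pi/(1-\check\gamma)$ and $v^-=l/(1-\check\gamma)$. Condition (5) says that each interval
$$I_s=[R^*(s)+\check\gamma v^-,\ R(s,\pi(s))+\check\gamma v^+]$$
is nonempty. If $\pi$ is optimal with value function $v$, then $v^-\le v\le v^+$, and the Bellman equation places $v(s)$ in $I_s$.

For the converse, we refine a construction of Jiang et al. that uses a best and a worst state. Let $s^+$ attain $u_\pi$ and let $s^-$ attain $l$. Choose $v(s)\in I_s$ with $v(s^\pm)=v^\pm$. These two values are endpoints of their intervals. If $s^+=s^-$, then (5) forces $v^+=v^-$, so the choices agree.

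Let $\pi(s)$ lead to a mixture of $s^+$ and $s^-$ for which $R(s,\pi(s))+\check\gamma\,\mathbb Ev(s')=v(s)$. Let all other actions lead to $s^-$. Then $v$ solves the Bellman optimality equation, and $\pi$ is greedy for it.

Finally, fix a pair $(s^+,a^+)$. The policies that contain it and satisfy (5) with $R(s^+,a^+)$ in place of $u_\pi$ form a box or the empty set. The union of these sets is $\Pi_{R,\check\gamma}$. ∎

The count can indeed jump. Suppose one state pays $1$ for every action, and every other state pays $1/2$ for one action and $0$ for the rest. By (5), $|\Pi_{R,\check\gamma}|$ goes from $|A|$ to $|A|^{|S|}$ at $\check\gamma=1/2$. Yet Theorem 2 shows that the sample requirement for $\Pi_{R,\check\gamma}$ is always at most logarithmic in $|S|$.

The horizon does control overfitting in another way, by setting the resolution $\epsilon/H$ at which a class is viewed. Let $A=\{0,1\}$, and let $S$ consist of $o$ and $d$ blocks of size $b\ge2$. Let $\Pi$ contain the policies that play $0$ at least once in each block.

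**Proposition 2.** *Let $\epsilon\le1/40$. If $H\le\epsilon b/4$, then $n(\Pi,\epsilon)\le cH\epsilon^{-2}L\log(2/\epsilon)$. If $H\ge200\epsilon b$, then $n(\Pi,\epsilon)\ge\epsilon(|S|-1)/2-2H$.*

*Proof.* Setting the action to $0$ at a random state of each block shows that $N(\Pi,1/b)=1$. The first claim follows from Theorem 2.

For the second, put $m=(n(\Pi,\epsilon)+2H)/\epsilon$. We may assume $m<|S|$. Spread mass $m$ evenly over the pairs $(s,1)$ with $s\ne o$, and call the result $\zeta$. Then $f(\zeta)=m/b$.

For $\xi=\mathrm{Poi}(\zeta)$, each block contributes its smallest count to $f(\xi)$. This is at most the product of two of its counts, so $\mathbb Ef(\xi)\le m^2/(b^2d)$. Lemma 2 now gives $m/(bd)\ge7/8-72\epsilon b/H\ge1/2$. ∎

### 5.2 Increased Exploration

Regard each noisy action as an action of a softened MDP. The epsilon-greedy policies then form a single box at every exploration rate. So neither this regularizer nor the classes $\Pi_{R,\check\gamma}$ have a smaller box number than the unrestricted class. This does not conflict with their observed benefits, which concern particular distributions of MDPs rather than the worst case.

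### 5.3 Decreased Policy Complexity

Overfitting is not monotone in capacity. Let $A=\{0,1\}$, and let $\Pi^{(k)}$ contain the policies that play $1$ in at most $k$ states. These classes are nested.

**Proposition 3.** *Fix $\gamma$ and $\epsilon\le1/200$. Then $n(\Pi^{(k)},\epsilon)=O(\log|S|)$ for constant $k$, and also for $k\ge(1-\epsilon/(4H))|S|$. For $k=|S|/4$, it is at least $\epsilon|S|/4-2H$.*

*Proof.* For constant $k$, use $N\le(|S|+1)^k$ in Theorem 2. For large $k$, round a policy with more than $k$ ones by keeping a random $k$ of them. This changes each state with probability at most $1-k/|S|$, so $N=1$.

For $k=|S|/4$, define $m$ and $\zeta$ as in the previous proof, and take $a_0=0$. Suppose $m\le k$. Then $f(\zeta)\ge m/2$. For $\xi=\mathrm{Poi}(\zeta)$ we have $\mathbb Ef(\xi)\le\mathbb E(|\xi|-k)_+\le\sqrt m$. Since $\eta\le3\epsilon$, Lemma 2 gives $\sqrt m\ge0.3m$. This contradicts $m\ge4/\epsilon$, so $m>k$. ∎

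Even when a class is safe, optimizing over it directly in the learned model can fail. Fix $\gamma$ and $\epsilon<1/8$, and let $d=\lceil4H/\epsilon\rceil$. Let $S$ consist of $o$ and $d$ equal blocks. Let $\Pi$ contain the binary policies that vanish on some block, together with the *sparse* policies, which play $1$ in at most a quarter of the states other than $o$.

**Proposition 4.** *For this class, $n(\Pi,\epsilon)=O(\log|S|)$. However, there is an MDP in which certainty equivalence over $\Pi$, with any tie-breaking, has loss at least $1/8$ whenever $d\log(4d)\le n\le(|S|-1)/4$.*

*Proof.* Zeroing a random block gives $N(\Pi,1/d)=1$, so Theorem 2 proves the first claim.

Let the MDP start at $o$, where both actions pay $0$ and lead to a uniformly random other state. The other states are absorbing, with $R(s,a)=a$. With probability at least $1-2de^{-n/d}\ge1/2$, the samples for each action at $o$ meet every block.

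In that event, a sparse policy has model value $\gamma$, while every policy that vanishes on a block has less. So the returned policy is sparse and has true value at most $\gamma/4$. The best value in $\Pi$ is at least $3\gamma/4$. The expected loss is therefore at least $\gamma/4\ge1/8$. ∎

Here overfitting is cured by planning over a larger class and rounding afterward.

## 6. Related Work

We group earlier results by what they analyze: planners, policy classes, or samples from combinatorial structures.

### 6.1 Regularizing Planners

The bounds of Jiang et al. (2015) and Arumugam et al. (2018) are upper bounds in terms of $\log|\Pi|$. Rathnam et al. (2021) expressed discount, epsilon-greedy and Bayesian regularization as weighted averages of transition matrices. Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020) determined the rate for the unrestricted class, which is the case of one box. Theorem 2 is a short consequence of this last result and the definition of $N$. The main contribution here is the converse for every class.

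### 6.2 Competing with a Policy Class

Kearns et al. (1999) and Ng and Jordan (2000) evaluated many policies on shared simulations and obtained uniform convergence bounds. The selection step of Theorem 2 uses their idea.

Jia et al. (2023) characterized the total number of simulator queries by the *spanning capacity* of the class, up to factors that include $\log|\Pi|$. Krishnamurthy et al. (2025) and Li et al. (2026) studied other forms of access. Spanning capacity measures how many pairs must be visited. In the present setting every pair is sampled, and the question is what should replace the factor $\log|\Pi|$, which can be linear in $|S|$.

A one-step version of the problem is classification with known labels and an unknown input distribution (Ben-David and Ben-David, 2011), also studied as agnostic distillation (Boix-Adserà, 2024). On uncountable domains, it contains a problem whose learnability is independent of the usual axioms of set theory (Ben-David et al., 2019). Theorem 1 avoids that obstruction by treating finite state spaces and allowing factors of $\log|S|$.

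### 6.3 Containers and Sampling

Fingerprints come from the container method (Balogh et al., 2015; Saxton and Thomason, 2015), and Lemma 4 follows Campos and Samotij (2024). Blais and Seth (2023) applied containers to property testing. Carenini et al. (2026) characterized one-sided testability of graph properties by containers that are built separately for each far input. Blais and Yoshida (2016) showed that properties testable from a constant number of uniform samples are close to partially symmetric ones.

Theorem 3 is a structure theorem in the same spirit. It requires one family of boxes that works for all target policies and all state distributions at once. Lemma 3 and the maximum-entropy iteration provide that uniformity.

## 7. Conclusion

A policy class resists planner overfitting essentially when, and only when, it looks like a small union of boxes at resolution about $\epsilon(1-\gamma)$. Environments with a single unknown transition distribution already force this structure. Once it is present, planning in each box and rounding succeeds in every environment.

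Several questions remain. The bounds in Theorem 1 differ by a factor of $H^2/\epsilon^4$ and by logarithms, including a logarithmic change in accuracy, so the exact dependence on horizon and accuracy for a given class is open. The results concern deterministic stationary policies and worst-case environments. They are also purely statistical: finding the boxes and rounding distributions efficiently, for example for neural policies, is a separate problem.

## References

Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Arumugam, D., Abel, D., Asadi, K., Gopalan, N., Grimm, C., Lee, J. K., Lehnert, L., and Littman, M. L. Mitigating planner overfitting in model-based reinforcement learning. arXiv:1812.01129, 2018.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

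Balogh, J., Morris, R., and Samotij, W. Independent sets in hypergraphs. *Journal of the AMS*, 2015.

Ben-David, S. and Ben-David, S. Learning a classifier when the labeling is known. *ALT*, 2011.

Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A., and Yehudayoff, A. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.

Blais, E. and Seth, C. Testing graph properties with the container method. *FOCS*, 2023.

Blais, E. and Yoshida, Y. A characterization of constant-sample testable properties. arXiv:1612.06016, 2016.

Boix-Adserà, E. Towards a theory of model distillation. arXiv:2403.09053, 2024.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Campos, M. and Samotij, W. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

Carenini, G., Seth, C., and Yoshida, Y. A quantitative container characterization of one-sided testability. arXiv:2608.01523, 2026.

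Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

Jiang, N., Kulesza, A., Singh, S., and Lewis, R. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

Li, G., Liang, Y., Shan, H., Wang, X., Chen, Z., and Xin, J. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

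Ng, A. Y. and Jordan, M. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

Rathnam, S., Murphy, S. A., and Doshi-Velez, F. Comparison and unification of three regularization methods in batch reinforcement learning. arXiv:2109.08134, 2021.

Saxton, D. and Thomason, A. Hypergraph containers. *Inventiones Mathematicae*, 2015.
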